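# A Short Convergence Proof for the Gauss-Newton-MBFGS Method for Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Wang, Li and Qi for their hybrid Gauss-Newton-MBFGS method. Suppose that the residuals are twice continuously differentiable, the initial level set is bounded, and the Gauss-Newton matrices are nonsingular or suitably shifted. Then the gradient norms have lower limit zero. Suppose further that the Armijo parameter is less than $1/2$ and that the iterates converge to a stationary point at which the Hessian is positive definite and Hölder continuous. Then the unit step is eventually taken, and the convergence is superlinear for nonzero residual problems and quadratic for zero residual problems. The proof needs no preliminary linear rate, no count of good iterations, no estimate of the inverse matrices and no appeal to the Dennis-Moré theorem.

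**Keywords:** nonlinear least squares, hybrid method, modified BFGS update, global convergence, superlinear convergence

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|R(x)\|^2, \tag{1.1}$$

where $R=(r_1,\dots,r_m)^T:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable. If $J$ is the Jacobian of $R$ and $C=J^TJ$, then the gradient and Hessian of $f$ are

$$g=J^TR,\qquad G=C+\sum_{i=1}^m r_i\nabla^2r_i .$$

Thus the Gauss-Newton matrix $C$ equals $G$ at a solution with zero residual. At other solutions it may be a poor approximation.

Structured quasi-Newton methods [3] approximate the missing term of $G$. The hybrid methods of Al-Baali and Fletcher [1] and Fletcher and Xu [5] switch between Gauss-Newton and BFGS steps. Wang, Li and Qi [11] combined the switch of [5] with a structured form of the modified BFGS (MBFGS) update of Li and Fukushima [8]. Their main result consists of global convergence [11, Theorem 2.1] and of the unit step and rate of convergence [11, Theorem 3.2]. A different globally convergent hybrid method is due to Zhou and Chen [12].

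Most of the work in [11] goes into the rate, which is obtained in four stages:

1. A counting argument shows that about half of the iterations, at least, have well-behaved matrices.
2. It follows that a power of the errors $\|x_k-x^*\|$ is summable.
3. Bounded deterioration estimates are derived for the matrices and their inverses.
4. These estimates give the Dennis-Moré condition [4].

The shortest earlier route known to us is that of Byrd and Nocedal [2]. It replaces the third stage by a second use of their trace and log-determinant function $\psi$, but still proves a linear rate first. The recent analyses of BFGS by Rodomanov [10] and by Jin, Jiang and Mokhtari [6] also begin with a linear rate. So does that of Kumada, Marumo and Takeda [7], for a variant with a gradient safeguard.

Our main observation is that this preliminary rate is unnecessary. Near the solution, an update lowers a weighted form of $\psi$ by an amount $D_k\ge0$, up to an error bounded by a power of the gap $f(x_k)-f(x^*)$. Over the iterations that halve the gap, the errors are dominated by a geometric series. At the other iterations the direction cannot be close to the Newton direction, so $D_k$ is bounded away from zero and absorbs the error. Hence $\sum D_k<\infty$, and superlinear convergence follows. The switch also needs no counting: near a zero residual solution, one Gauss-Newton step forces the next.

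The function $\psi$ and its update identity are due to [2], and we write the identity in the symmetric form of [10, Lemma 2.1]. Our global convergence proof is a trimmed version of the classical argument in [2], [8] and [9, Section 6.4]. The acceptance of the unit step along nearly Newton directions is also classical; see [10, 6] for quantitative versions. The step that we have not found in earlier work is the splitting argument just described (Lemma 3.3). Everything we use beyond calculus and linear algebra is proved below.

Section 2 states the method and proves global convergence. Section 3 treats the unit step and the rate.

## 2. The Method and Its Global Convergence

We write $g_k,J_k,R_k$ for the values of $g,J,R$ at $x_k$. Fix constants $\kappa,\alpha>0$ and put

$$s_k=x_{k+1}-x_k,\qquad \hat y_k=C(x_{k+1})s_k+(J_{k+1}-J_k)^TR_{k+1},$$

$$y_k=\hat y_k+t_ks_k,\qquad t_k=\kappa\|g_{k+1}\|^\alpha+\max\Big\{-\frac{\hat y_k^Ts_k}{\|s_k\|^2},\,0\Big\}.$$

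The choice of $t_k$ gives

$$y_k^Ts_k\ge\kappa\|g_{k+1}\|^\alpha\|s_k\|^2. \tag{2.1}$$

Written for the full matrix, the structured MBFGS update of [11] is the BFGS formula

$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}$$

applied to the pair $(s_k,y_k)$.

**Algorithm 1 (Gauss-Newton-MBFGS method [11])**

**Step 0.** Choose $\sigma,\rho,\epsilon\in(0,1)$, a point $x_0$ with $g_0\neq0$, and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1.** Compute $p_k=-B_k^{-1}g_k$.

**Step 2.** Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$f(x_k+\lambda p_k)\le f(x_k)+\sigma\lambda g_k^Tp_k. \tag{2.2}$$

**Step 3.** Set $x_{k+1}=x_k+\lambda_kp_k$, and stop if $g_{k+1}=0$.

**Step 4.** Set

$$B_{k+1}=\begin{cases}C(x_{k+1})+\zeta_kI,&\text{if } f(x_{k+1})\le(1-\epsilon)f(x_k),\\ \mathrm{BFGS}(B_k,s_k,y_k),&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 1.

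**Remark.** The shift is any number with $0\le\zeta_k\le\beta\|R_{k+1}\|^\gamma$, for fixed $\beta>0$ and $\gamma\ge1$, that is positive when $C(x_{k+1})$ is singular. The choice $\zeta_k\equiv0$ gives the basic algorithm of [11], which needs nonsingular Gauss-Newton matrices for the direction to be determined. Positive shifts cover the safeguarded version suggested there.

As in [11], we assume throughout that $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded. Since $R$ is twice continuously differentiable, $R$, $J$ and $C$ are bounded and Lipschitz continuous on bounded sets. We consider only runs that do not stop, so $g_k\ne0$ for all $k$.

For a symmetric positive definite matrix $B$ and vectors $s,y$ with $y^Ts>0$, define

$$\psi(B)=\operatorname{tr}(B-I)-\ln\det B,\qquad \phi(s,y)=\frac{\|y\|^2}{y^Ts}-1-\ln\frac{y^Ts}{\|s\|^2}.$$

Applying $t-1-\ln t\ge0$ to the eigenvalues of $B$ shows that $\psi(B)\ge0$. Note also that $\phi(\lambda s,\lambda y)=\phi(s,y)$ for $\lambda>0$.

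**Lemma 2.1.** *Let $B$ be symmetric positive definite and let $y^Ts>0$.*

*(i) The matrix $B_+=\mathrm{BFGS}(B,s,y)$ is positive definite, and*

$$\psi(B_+)=\psi(B)-\phi(s,Bs)+\phi(s,y).$$

*(ii) We have $0\le\phi(s,y)\le\|y-s\|^2/y^Ts$.*

*(iii) If $\phi(s,y)$ is bounded along a sequence of pairs, then $\|y\|/\|s\|$ is bounded away from $0$ and $\infty$, and $y^Ts/(\|y\|\|s\|)$ is bounded away from $0$. If $\phi(s,y)\to0$, then $y-s=o(\|y\|)$.*

**Proof.** (i) After an orthogonal change of coordinates and a common scaling of $s$ and $y$, we may take $s=(1,0,\dots,0)^T$. Let $S$ be the Schur complement of the first diagonal entry of $B$. It is positive definite, and

$$B=\frac{(Bs)(Bs)^T}{s^TBs}+\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad B_+=\frac{yy^T}{y^Ts}+\begin{pmatrix}0&0\\0&S\end{pmatrix}.$$

So $B_+$ has first diagonal entry $y^Ts>0$ and the same Schur complement $S$. It is therefore positive definite, with trace $\|y\|^2/y^Ts+\operatorname{tr}S$ and determinant $(y^Ts)\det S$. This gives $\psi(B_+)=\phi(s,y)+\psi(S)$. In the same way, $\psi(B)=\phi(s,Bs)+\psi(S)$.

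(ii), (iii) The upper bound follows from $\ln t\le t-1$ with $t=\|s\|^2/y^Ts$. Put $u=\|y\|/\|s\|$ and $\chi=y^Ts/(\|y\|\|s\|)\in(0,1]$. Then

$$\phi(s,y)=u/\chi-1-\ln(u\chi)\ge(u-1-\ln u)+\ln(1/\chi).$$

Both terms on the right are nonnegative, so $\phi\geq0$. If $\phi$ is bounded, so is each term, which gives the first claim of (iii). If $\phi\to0$, then $u\to1$ and $\chi\to1$, so $\|y-s\|^2/\|y\|^2=1-2\chi/u+1/u^2\to0$. □

By (2.1) and Lemma 2.1(i), every $B_k$ is positive definite. Hence $g_k^Tp_k<0$, Step 2 is well defined, $f(x_k)$ decreases strictly, and $x_k\in\Omega$. Let

$$K=\{k: f(x_{k+1})\le(1-\epsilon)f(x_k)\}.$$

If $K$ is infinite, then $f(x_k)\to0$.

**Theorem 2.1.** *If $\Omega$ is bounded, the iterates of Algorithm 1 satisfy $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** If $K$ is infinite, then $R_k\to0$, and so $g_k=J_k^TR_k\to0$. Let $K$ be finite, and suppose that $\|g_k\|\ge\eta>0$ for all $k$.

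Since $\hat y_k=O(\|s_k\|)$, the numbers $t_k$ are bounded and $y_k=O(\|s_k\|)$. By (2.1) and Lemma 2.1(ii), $\phi(s_k,y_k)\le M$ for some constant $M$. As $(s_k,B_ks_k)=\lambda_k(p_k,-g_k)$, Lemma 2.1(i) gives

$$0\le\psi(B_{k+1})\le\psi(B_k)+M-\phi(p_k,-g_k)$$

for all large $k$. Hence $\phi(p_k,-g_k)\le M+1$ for infinitely many $k$.

For these $k$, Lemma 2.1(iii) and $\eta\le\|g_k\|\le\max_\Omega\|g\|$ show that $p_k$ is bounded and that $g_k^Tp_k\le-\delta$ for a fixed $\delta>0$. By Taylor's theorem there is a constant $L$ such that, for the same $k$,

$$f(x_k+\lambda p_k)-f(x_k)-\sigma\lambda g_k^Tp_k\le-(1-\sigma)\delta\lambda+L\lambda^2\qquad(0\le\lambda\le1).$$

Fix $j\geq0$ with $L\rho^j\le(1-\sigma)\delta$. Then $\lambda_k\ge\rho^j$, so $f$ drops by at least $\sigma\rho^j\delta$ infinitely often. This contradicts $f\ge0$. □

## 3. The Unit Step and the Rate of Convergence

In this section we take $\sigma\in(0,1/2)$ and make the same assumption as in [11].

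**Assumption A**

(1) The iterates converge to a point $x^*$ such that $g(x^*)=0$ and $G_*=G(x^*)$ is positive definite.

(2) For some $\nu>0$, we have $G(x)-G_*=O(\|x-x^*\|^\nu)$ as $x\to x^*$.

Put $e_k=x_k-x^*$, $F_k=f(x_k)-f(x^*)$ and $Q=G_*^{-1/2}$. The gaps $F_k$ decrease strictly to zero, and Taylor's theorem gives

$$F_k=\tfrac12e_k^TG_*e_k+o(\|e_k\|^2),\qquad g_k=G_*e_k+o(\|e_k\|). \tag{3.1}$$

Thus $F_k$ and $\|e_k\|^2$ are of the same order. Since $F_{k+1}<F_k$, both $e_{k+1}$ and $s_k$ are $O(\|e_k\|)$.

The first lemma describes the effect of a nearly Newton direction.

**Lemma 3.1.** *Let Assumption A hold and $\sigma<1/2$. Suppose that*

$$e_k+p_k=o(\|e_k\|) \tag{3.2}$$

*along a subsequence. Then, along that subsequence, $\lambda_k=1$ eventually and $F_{k+1}/F_k\to0$.*

**Proof.** By (3.1) and (3.2),

$$f(x_k+p_k)-f(x^*)=O(\|e_k+p_k\|^2)=o(F_k),\qquad g_k^Tp_k=-2F_k+o(F_k).$$

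Therefore $f(x_k+p_k)-f(x_k)-\sigma g_k^Tp_k=-(1-2\sigma)F_k+o(F_k)$, which is eventually negative. So $\lambda_k=1$ eventually, and then $F_{k+1}=o(F_k)$. □

Next we bound the error in the secant pair.

**Lemma 3.2.** *Let Assumption A hold and put $\theta=\min\{1,\nu,\alpha\}$. Then $\phi(Q^{-1}s_k,Qy_k)=O(F_k^\theta)$.*

**Proof.** We have

$$\hat y_k-(g_{k+1}-g_k)=C(x_{k+1})s_k-J_k^T(R_{k+1}-R_k)=O(\|s_k\|^2),$$

$$(g_{k+1}-g_k)-G_*s_k=\int_0^1\big(G(x_k+\tau s_k)-G_*\big)s_k\,d\tau=O(\|e_k\|^\nu\|s_k\|).$$

In particular, $\hat y_k^Ts_k>0$ for large $k$, and then $t_k=\kappa\|g_{k+1}\|^\alpha=O(\|e_k\|^\alpha)$. Hence

$$y_k-G_*s_k=O(\|e_k\|^\theta\|s_k\|),$$

which also shows that $y_k^Ts_k/\|s_k\|^2$ is bounded away from zero. By Lemma 2.1(ii),

$$\phi(Q^{-1}s_k,Qy_k)\le\frac{\|Q(y_k-G_*s_k)\|^2}{y_k^Ts_k}=O(\|e_k\|^{2\theta})=O(F_k^\theta).\qquad\square$$

The following lemma takes the place of the four stages listed in Section 1.

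**Lemma 3.3.** *Let Assumption A hold and $\sigma<1/2$. If $K$ is finite, then (3.2) holds along the whole sequence.*

**Proof.** Put

$$\Psi_k=\psi(QB_kQ)\ge0,\qquad D_k=\phi(Q^{-1}p_k,-Qg_k)\ge0.$$

For large $k$ we have $QB_{k+1}Q=\mathrm{BFGS}(QB_kQ,\,Q^{-1}s_k,\,Qy_k)$. By Lemmas 2.1(i) and 3.2, there is a constant $M$ such that

$$\Psi_{k+1}\le\Psi_k-D_k+MF_k^\theta\qquad\text{for all large }k. \tag{3.3}$$

If $D_k\to0$ along a subsequence, then Lemma 2.1(iii) gives $Q^{-1}p_k+Qg_k=o(\|g_k\|)$, that is, $p_k=-G_*^{-1}g_k+o(\|g_k\|)$. By (3.1), (3.2) then holds along that subsequence. It therefore suffices to prove that $D_k\to0$.

Split the indices by means of the set

$$N=\{k: F_{k+1}\le F_k/2\}.$$

*Indices in $N$.* Since $F_k$ is decreasing, it is at least halved from each element of $N$ to the next. Hence $\sum_{k\in N}F_k^\theta<\infty$.

*Indices outside $N$.* No subsequence of these can have $D_k\to0$. Otherwise (3.2) and Lemma 3.1 would give $F_{k+1}/F_k\to0$ along it, whereas $F_{k+1}/F_k>1/2$. So there is $\delta>0$ with $D_k\ge\delta$ for all large $k\notin N$. Since $F_k\to0$, we have $MF_k^\theta\le D_k/2$ for all large $k\notin N$.

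Summing (3.3) from a sufficiently large $k_0$ and using $\Psi_k\ge0$, we obtain

$$\frac12\sum_{k\ge k_0}D_k\le\Psi_{k_0}+M\sum_{k\in N}F_k^\theta<\infty .$$

Thus $D_k\to0$. □

**Theorem 3.1.** *Let Assumption A hold and $\sigma\in(0,1/2)$. Then $\lambda_k=1$ for all large $k$. Moreover:*

*(i) If $f(x^*)\ne0$, then $K$ is finite and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*(ii) If $f(x^*)=0$, then $K$ contains all large $k$ and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

**Proof.** Suppose first that $K$ is finite. By Lemmas 3.3 and 3.1, $\lambda_k=1$ for all large $k$, $e_{k+1}=e_k+p_k=o(\|e_k\|)$, and $F_{k+1}/F_k\to0$. If $f(x^*)$ were zero, the last limit would put every large $k$ in $K$. Hence $f(x^*)\ne0$, and the conclusions of (i) hold.

Suppose now that $K$ is infinite. Then $f(x^*)=0$, so $F_k=f(x_k)$, $G_*=C(x^*)$ and $R_k=J(x^*)e_k+O(\|e_k\|^2)$. It follows that $g_k=G_*e_k+O(\|e_k\|^2)$. For $k-1\in K$ we also have $B_k=C(x_k)+\zeta_{k-1}I=G_*+O(\|e_k\|)$. Therefore

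$$e_k+p_k=e_k-B_k^{-1}g_k=O(\|e_k\|^2)\qquad(k-1\in K). \tag{3.4}$$

Apply Lemma 3.1 to these indices. For all large $k$ with $k-1\in K$, it gives $\lambda_k=1$ and $f(x_{k+1})\le(1-\epsilon)f(x_k)$, so that $k\in K$. Since $K$ is infinite, induction shows that it contains every large $k$. Thus $\lambda_k=1$ for all large $k$, and (3.4) reads $e_{k+1}=O(\|e_k\|^2)$. This proves (ii). □

Theorems 2.1 and 3.1 contain Theorems 2.1 and 3.2 of [11], respectively. They also show that the switching eventually stops, in favour of MBFGS steps if $f(x^*)\neq0$ and of Gauss-Newton steps if $f(x^*)=0$. Two intermediate results of [11] now become consequences. The bound $\sum\|e_k\|^\nu<\infty$ follows from superlinear convergence. The Dennis-Moré condition follows because, for large $k$,

$$(B_k-G_*)s_k=-g_k-G_*s_k=-G_*e_{k+1}+o(\|e_k\|)=o(\|s_k\|).$$
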